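# ITERATED MODIFIED HISTOGRAMS WITH ONE OBSERVATION MISSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barron's modified histogram, built on $m$ cells from $n$ observations, can be fed back as its own reference density. Berlinet and Biau showed, under a condition on the trajectory, that this iteration comes to rest when $m$ divides $n$. We ask how long it can safely be run without divisibility. If $m\to\infty$, $m/n\to0$ and the true density $f$ has finite divergence from the initial one, the first $o(n^2/m^2)$ iterates are simultaneously $L_1$-consistent. This horizon cannot be extended in general. When $m\ge13$ divides $n+1$ and $n\ge C_0m^{25}$, every trajectory is eventually driven by an expanding piecewise affine map, and its mass concentrates on $m-1$ observations. If in addition $m\to\infty$ and a moment condition holds, the iterate of rank $tn^2/m^2$ approaches $f\exp(-tF(1-F))$ in measure, $F$ being the true distribution function, and its Kullback-Leibler error tends to $t/6$.

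**Keywords.** Modified histogram estimate, dynamical system, early stopping, expanding map, quantile.

**American Mathematical Society subject classification.** 62 G 07, 62 G 20, 37 A 50.

## 1 Introduction

For two densities $f$ and $f^*$ on the real line, equipped with the Lebesgue measure $\lambda$, write

$$D(f,f^*)=\int f\ln\frac f{f^*}\,\mathrm d\lambda$$

for the *information divergence*, or *Kullback-Leibler divergence*. One empty cell can make this error infinite for an ordinary histogram. The modified histogram of Barron [2] avoids this difficulty. Given independent observations $X_1,\dots,X_n$ with density $f$ and empirical measure $\mu_n$, one proceeds as follows:

- choose a reference density $g$ and an integer $m$ with $2\le m\le n$;
- cut the line into intervals $A_1,\dots,A_m$ of equal probability under $g$;
- put
$$Bg(x)=\frac{n\mu_n(A_i)+1}{n/m+1}\,g(x),\qquad x\in A_i.$$

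By a theorem of Barron, Györfi, and van der Meulen [3],

$$\mathbf E D(f,Bg)\to0\quad\text{if}\quad D(f,g)<\infty,\quad m\to\infty,\quad m/n\to0. \tag{1}$$

Berlinet, Vajda, and van der Meulen [6] treat other divergences, and Berlinet, Biau, and Rouvière [5] select the reference density and the partition from the data.

Berlinet and Biau [4] proposed to keep the sample fixed and to iterate $B$. They proved that $\{B^pg\}_{p\ge0}$ is almost surely eventually constant if $m$ divides $n$ and, for $m\ge3$, if a condition on the quantiles of the iterates holds. Selection among the iterates was taken up by Rouvière [10]. The case where $m$ does not divide $n$ appears in [4] through two examples with $n=10$. There the authors point out peaks at certain observations, report simulations in which the quantiles approach these observations, and suggest a general pattern of oscillation.

This leaves a statistical question which does not seem to have been raised. A peak may carry very little mass. *Do the peaks eventually ruin the estimate, and if so, after how many steps?*

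We first show that, under the conditions of (1), nothing is lost in $L_1$ during $o(n^2/m^2)$ steps. We then remove one observation from a sample whose size is a multiple of $m$. For $m\ge13$ and $n\ge C_0m^{25}$, we prove that the peaks absorb all the mass, with no hypothesis on the trajectory. When also $m\to\infty$, and under a moment condition, we find the exact rate: each iteration adds asymptotically $m^2/(6n^2)$ to the Kullback-Leibler error. Condensation on atoms at fixed quantiles also occurs for the rank-based operators of Ataei and Forouzi [1]. Their reweighting is prescribed in advance, whereas here it is a correction towards the data.

Section 2 describes the dynamical system and gives an entropy inequality. The results are stated in Section 3 and proved in Section 4.

## 2 One step of the iteration

Throughout, $g$ is positive on an open interval, possibly $\mathbb R$, outside which $f$ and $g$ vanish. The observations are taken to be distinct points of this interval, as they are almost surely. They cut the line into $n+1$ *gaps*

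$$J_j=[X_{(j)},X_{(j+1)}[,\qquad j=0,\dots,n,$$

where $X_{(0)}=-\infty$ and $X_{(n+1)}=\infty$. We use the following notation:

- $F$, $G$ and $G_p$ are the distribution functions of $f$, $g$ and $B^pg$, and also the corresponding measures;
- $q_i^p$ is the quantile of order $i/m$ of $G_p$, with $q_0^p=-\infty$ and $q_m^p=\infty$, and $A_i^p=\,]q_{i-1}^p,q_i^p]$;
- $K=n/m+1$, and $\alpha_i^p=(n\mu_n(A_i^p)+1)/K$ is the $i$-th *coefficient*.

Thus $B^{p+1}g=\alpha_i^pB^pg$ on $A_i^p$, with $\alpha_i^p\ge1/K$ and $\sum_i\alpha_i^p=m$. If $m$ does not divide $n$, no coefficient can equal 1, so the system never stops. With $h(\alpha)=\alpha\ln\alpha-\alpha+1$, the size of a step is measured by

$$H_p=D(B^{p+1}g,B^pg)=\frac1m\sum_{i=1}^mh(\alpha_i^p).$$

One step lowers the divergence of a probability measure $\nu$ from the current iterate by $\sum_i\nu(A_i^p)\ln\alpha_i^p$. This quantity cannot be very negative when $\nu$ is close to the data.

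**Proposition 1** *Let $\nu$ be a probability measure such that $|\nu(A)-\mu_n(A)|\le\delta/m$ for every interval $A$, where $8\delta\ln K\le1$. Then*

$$\sum_{i=1}^m\nu(A_i^p)\ln\alpha_i^p\ \ge\ \max\Big\{H_p-\delta(1+\ln K),\ \frac{H_p}2-2\delta^2\Big\}.$$

**Proof.** Omit $p$. Since $m\mu_n(A_i)=\alpha_i+(\alpha_i-1)/(K-1)$, we have

$$m\nu(A_i)\ln\alpha_i\ge\alpha_i\ln\alpha_i-\delta|\ln\alpha_i|.$$

The first bound follows from $|\ln\alpha_i|\le\alpha_i+\ln K$. For the second, it suffices to check that $\delta|\ln\alpha_i|\le h(\alpha_i)/2+2\delta^2$. If $\alpha_i\ge1/e$, this holds because $h(\alpha_i)\ge\frac14\ln^2\alpha_i$. Otherwise $h(\alpha_i)\ge1/4$ and $\delta|\ln\alpha_i|\le1/8$. ∎

## 3 Asymptotic results

In the first theorem, $m$ depends on $n$ but is subject to no arithmetic condition.

**Theorem 1** *Assume that $D(f,g)<\infty$, $m\to\infty$ and $m/n\to0$. Let $P_n$ be positive integers.*

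*(i) If $P_nm^2/n^2\to0$, then $\max_{1\le p\le P_n}\int|B^pg-f|\,\mathrm d\lambda\to0$ in probability.*

*(ii) If $P_nm^2(\ln n)^4/n^2\to0$, then $\max_{1\le p\le P_n}\int f\,|\ln(B^pg/f)|\,\mathrm d\lambda\to0$ in probability.*

In particular, any rule that picks one of these iterates from the data is consistent. To see what happens later, we work under the following assumption, in which $C_0$ is a sufficiently large absolute constant.

**Assumption (A)** *$n=km-1$ for some integer $k$, $m\ge13$ and $n\ge C_0m^{25}$.*

The empirical quantile of order $i/m$ is then the observation $R_i=X_{(ik)}$. Set $\theta_i=1-i/m$ for $0\le i\le m$, and

$$y_i^p=(n+m)\Big(G_p(R_i)-\frac im\Big)\quad(1\le i\le m-1),\qquad\sigma=\min_jG(J_j).$$

**Theorem 2** *Assume (A). For every sample there is an integer $p_0\le11\,mK^{15/8}\ln(1/\sigma)$ with the following properties, where $1\le i\le m-1$.*

*(i) For $p\ge p_0$, $q_i^p$ lies in $[X_{(ik-1)},X_{(ik+1)}[$, and both $q_i^p<R_i$ and $q_i^p\ge R_i$ occur among any $2m$ consecutive steps. Moreover $G(q_i^p)\to G(R_i)$ at a geometric rate.*

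*(ii) Outside any neighborhood of $\{R_1,\dots,R_{m-1}\}$, the integral of $B^pg$ tends to 0 at a geometric rate. Every weak limit point of $\{G_p\}$ is a mixture, with positive weights, of the Dirac masses at $R_1,\dots,R_{m-1}$.*

*(iii) For $p\ge p_0$, we have $-\theta_i\le y_i^p\le1-\theta_i$ and*

$$y_i^{p+1}=\begin{cases}\Big(1+\dfrac{1+m(1-b^p_{i-1})}{n+m}\Big)y_i^p+1-\theta_i&\text{if }b_i^p=1,\\[3mm]\Big(1+\dfrac{1+m\,b^p_{i+1}}{n+m}\Big)y_i^p-\theta_i&\text{if }b_i^p=0,\end{cases} \tag{2}$$

*where $b_i^p=\mathbf 1_{\{y_i^p\le0\}}$, $b_0^p=1$ and $b_m^p=0$.*

*Furthermore, for almost every sample, the sequence $\{(\alpha_1^p,\dots,\alpha_m^p)\}_{p\ge0}$ is not eventually periodic.*

Under (A), part (i) establishes the oscillation suggested in [4], together with the convergence of the quantiles. Every slope in (2) exceeds 1, so that this convergence is driven by an expanding piecewise affine map.

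The next theorem says where and how fast the mass leaves. Let $t_p=pm^2/n^2$.

**Theorem 3** *Assume that $\int f^{1+\eta}g^{-\eta}\,\mathrm d\lambda<\infty$ for some $\eta>0$. Let $n$ and $m$ tend to infinity subject to (A). Then, in probability,*

$$\sup_{p\ge1}\ \frac1{1+t_p}\int\Big|\ln\frac{B^pg}f+t_p\,F(1-F)\Big|\,f\,\mathrm d\lambda\longrightarrow0.$$

**Corollary 1** *Under the conditions of Theorem 3, let $p=p_n\ge1$ satisfy $t_p\to t\in[0,\infty]$. Then, in probability,*

$$D(f,B^pg)\to\frac t6\qquad\text{and}\qquad\int|B^pg-f|\,\mathrm d\lambda\to2\int_0^1\big(1-e^{-tu(1-u)}\big)\,\mathrm du.$$

These limits depend neither on $f$ nor on $g$. They show that Theorem 1 (i) becomes false for $P_n\sim cn^2/m^2$, however small $c>0$ may be.

The exponent 25 has not been optimized, and (A) does not cover the usual choice $m\approx n^{1/3}$. The restriction $m\ge13$ is needed only in Lemma 3. We do not prove concentration of the mass for the other nonzero residues of $n$ modulo $m$.

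## 4 Proofs

### 4.1 Proof of Theorem 1

Choose integers $L\to\infty$, with $4\le L\le n$, such that $\delta=4Lm/n$ satisfies $\delta\ln K\to0$ and $P_n\delta^2\to0$. In case (ii), take $L=\lceil(\ln n)^{3/2}\rceil$.

Merge consecutive gaps into intervals $I$, each made of $r_I\in[L,2L[$ gaps. Let $\nu$ have density $\tilde f=wf$, where

$$w=\frac{r_I}{(n+1)F(I)}\quad\text{on }I.$$

On $I$, the distribution functions of $\nu$ and $\mu_n$ differ by at most $r_I/(n+1)$. Hence Proposition 1 applies to $\nu$ for large $n$.

The variable $F(I)$ has the Beta$(r_I,n+1-r_I)$ law, so $\mathbf E[1/F(I)]=n/(r_I-1)$ and

$$\mathbf E\int(w-1)^2f\,\mathrm d\lambda\le\frac1{L-1}. \tag{3}$$

Fix $x$. The interval $I$ containing $x$ contains at least $L-1$ observations. Thus $F(I)$ is at least the $(L-1)$-th smallest of the numbers $|F(X_j)-F(x)|$. Twice this variable stochastically dominates the Beta$(L-1,n+2-L)$ law, whence

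$$\mathbf Ew(x)\le\frac{2L}{n+1}\cdot\frac{2n}{L-2}\le8.$$

Split $\ln(f/g)$ into a bounded function and a function with small norm in $L_1(F)$. Using (3) for the former and the last bound for the latter, we obtain $\int\tilde f\ln(f/g)\,\mathrm d\lambda\to D(f,g)$ in probability. By (3), $D(\tilde f,f)\to0$ as well. The first bound of Proposition 1 now gives

$$D(\tilde f,Bg)\le D(f,g)-D(Bg,g)+o_{\mathbf P}(1).$$

By (1) and Pinsker's inequality, $Bg\to f$ in $L_1$ in probability. Since $D(\cdot,g)$ is lower semicontinuous in $L_1$, it follows that $D(\tilde f,Bg)\to0$. The second bound of Proposition 1 then yields

$$\max_{1\le p\le P_n}D(\tilde f,B^pg)\le D(\tilde f,Bg)+2P_n\delta^2\to0 \tag{4}$$

in probability. Pinsker's inequality and (3) give (i).

In case (ii), $L/\ln n\to\infty$. Writing uniform spacings as normalized exponential variables, we get $\sup|w-1|\to0$ in probability from Chernoff's bound and a union bound. For any density $\varphi$, as soon as $w\ge1/2$,

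$$\int f\Big|\ln\frac\varphi f\Big|\,\mathrm d\lambda\le\sup|\ln w|+2\int\tilde f\Big|\ln\frac\varphi{\tilde f}\Big|\,\mathrm d\lambda\le\sup|\ln w|+2D(\tilde f,\varphi)+2\int|\varphi-\tilde f|\,\mathrm d\lambda.$$

Together with (4), this proves (ii). ∎

### 4.2 Proof of Theorem 2

By (A), $K\ge C_0m^{24}$. We use without comment the inequalities that follow for large $C_0$. In particular, $m^3/K^{1/8}$ and $m^5\ln K/K^{1/4}$ are as small as needed. Put $T=\lceil K^{5/8}\rceil$. We drop the index $p$ and mark values at the next step with a prime.

The *mass* of a set will mean $n+m$ times its $G_p$-probability. Each cell has mass $K$, and $s_j$ denotes the mass of $J_j$. At every step, define

$$b_i=n\mu_n(]-\infty,q_i])-ik+1,\qquad\Delta_i=2b_i-b_{i-1}-b_{i+1}.$$

Then $b_0=1$, $b_m=0$, and $q_i\in J_{ik-1+b_i}$ for $0<i<m$. Moreover

$$\alpha_i=1+\frac{b_i-b_{i-1}+1/m}K,\qquad\alpha_i-\alpha_{i+1}=\frac{\Delta_i}K,\qquad K\sum_{j\le i}(\alpha_j-1)=b_i-\theta_i. \tag{5}$$

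Call a step *regular* if all the $b_i$ belong to $\{0,1\}$. At such a step, $|\alpha_i-1|\le2/K$. Also, $b_i=1$ exactly when $y_i\le0$, in which case $R_i\in A_i$; otherwise $R_i\in A_{i+1}$. By (5), recursion (2) therefore holds at every regular step. We write it as

$$y_i'=y_i+b_i-\theta_i+\frac{\omega_i}K,\qquad\omega_i=\begin{cases}(1/m+1-b_{i-1})\,y_i&\text{if }b_i=1,\\(1/m+b_{i+1})\,y_i&\text{if }b_i=0.\end{cases} \tag{6}$$

At a regular step we define the *gains*

$$\gamma_i=y_i^-\Delta_i=y_i^-(2-b_{i-1}-b_{i+1}),\qquad\gamma_i^*=-y_i^+\Delta_i=y_i^+(b_{i-1}+b_{i+1}),$$

where $y^\pm=\max(\pm y,0)$. Both are nonnegative: the interval between $q_i$ and $R_i$ always receives the larger of the coefficients $\alpha_i$ and $\alpha_{i+1}$. This is what feeds the peaks. Note that

$$\omega_i\ge y_i/m-\gamma_i. \tag{7}$$

The *reflection* $(y_i,b_i)\mapsto(-y_{m-i},1-b_{m-i})$ preserves (6) and exchanges $\gamma_i$ with $\gamma^*_{m-i}$. It also preserves the implications $b_i=1\Rightarrow y_i\le0$ and $b_i=0\Rightarrow y_i\ge0$, which are the only sign information used in Lemmas 2 and 3.

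We first find a long run of regular steps. We then show that the gains keep all later steps regular.

**Lemma 1** *Among the first $11\,mK^{15/8}\ln(1/\sigma)$ steps, there is a run of $2T$ consecutive regular steps over which*

$$\sum_p\sum_{i=1}^{m-1}\Big(\frac{\gamma_i}{s_{ik}}+\frac{\gamma_i^*}{s_{ik-1}}\Big)<1. \tag{8}$$

**Proof.** Let $c_p$ be the inner sum in (8) if step $p$ is regular, and $c_p=1$ otherwise. Put $l_j=\ln G_p(J_j)$, $\phi_i=i(m-i)$ and $j_i=ik-\lfloor k/2\rfloor$. Consider $V=U+K^{3/4}W$, where

$$U=\sum_{j=0}^nl_j,\qquad W=\sum_{i=1}^{m-1}\phi_i(l_{ik-1}+l_{ik})+\sum_{i=1}^m(m^2-\phi_{i-1}-\phi_i)\,l_{j_i}.$$

The weights in $W$ are nonnegative and sum to $m^3$. We claim that

$$V'-V\ge K^{-1/4}c_p-10m/K. \tag{9}$$

Let $a=\max_i|\alpha_i-1|$. Let $\nu$ give probability $1/(n+1)$ to each gap, proportionally to $B^pg$ within the gap. Proposition 1 applies with $\delta=2/(K-1)$. Use Jensen's inequality in each gap, and the bound $h(1+x)\ge\min(x^2,1)/3$, to get

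$$U'-U\ge km\Big(\frac{H_p}2-2\delta^2\Big)\ge\frac k6\min(a^2,1)-\frac{10m}K. \tag{10}$$

If $a\ge1/(4m)$, the step is not regular. Since $W'-W\ge-m^3\ln K$, inequality (10) gives $V'-V\ge1$, and (9) holds.

Suppose that $a<1/(4m)$. By (5), $|b_i-\theta_i|<K/4$. Consequently $J_{j_i}\subset A_i$ and $J_{ik-1}\cup J_{ik}\subset A_i\cup A_{i+1}$. Let $\rho_i$ be the fraction of the mass of $J_{ik}$ to the left of $q_i$, and $\rho_i^*$ the fraction of the mass of $J_{ik-1}$ to its right. The masses of $J_{ik}$, $J_{ik-1}$ and $J_{j_i}$ are multiplied respectively by

$$\alpha_{i+1}+\rho_i\Delta_i/K,\qquad\alpha_i-\rho_i^*\Delta_i/K,\qquad\alpha_i.$$

These factors lie in $[1-a,1+a]$, where $\ln x\ge x-1-a^2$. Since $\sum_i(\alpha_i-1)=0$,

$$W'-W\ge\frac1K\sum_{i=1}^{m-1}\phi_i(\rho_i-\rho_i^*)\Delta_i-m^3a^2. \tag{11}$$

As $K^{3/4}m^3\le k/6$, it remains to show that the sum in (11) is at least $c_p$.

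At a regular step, $\rho_i\Delta_i=\gamma_i/s_{ik}$ and $-\rho_i^*\Delta_i=\gamma_i^*/s_{ik-1}$, so this is clear. At other steps we use a discrete form of Kato's inequality [8]. Put $u_i=(b_i-1)^+$. Then $\rho_i(b_i-1)=u_i$ and $\rho_i(b_j-1)\le u_j$ for all $j$, so that

$$\rho_i\Delta_i\ge2u_i-u_{i-1}-u_{i+1}.$$

Since $u_0=u_m=0$ and $2\phi_i-\phi_{i-1}-\phi_{i+1}=2$, summation by parts gives $\sum_i\phi_i\rho_i\Delta_i\ge2\sum_i(b_i-1)^+$. In the same way, $-\sum_i\phi_i\rho_i^*\Delta_i\ge2\sum_ib_i^-$. The sum in (11) is thus at least 2, and (9) is proved.

Now $V\le0$ at all steps, and $V\ge-2mK\ln(1/\sigma)$ at step 0. With $N=\lceil5mK^{5/4}\ln(1/\sigma)\rceil$, it follows that

$$\sum_{p<2TN}c_p\le2mK^{5/4}\ln(1/\sigma)+20mTNK^{-3/4}<N.$$

One of the $N$ successive runs of length $2T$ therefore has $\sum c_p<1$, and all its steps are regular. ∎

Let $Q=\prod_{i=1}^{m-1}[-\theta_i,1-\theta_i]$ and $y=(y_1,\dots,y_{m-1})$.

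**Lemma 2** *Regular steps leave $Q$ invariant. During $2m$ consecutive regular steps with $y\in Q$, each of $b_1,\dots,b_{m-1}$ takes both values. Finally, $y\in Q$ during the last $T$ steps of the run of Lemma 1.*

**Proof.** By (6), $b_i=1$ implies $y_i'\le1-\theta_i$, whereas

$$b_i=0\ \text{ and }\ y_i\le\frac K{4m}\quad\Longrightarrow\quad y_i'\le y_i-\frac1{2m}. \tag{12}$$

So the inequality $y_i\le1-\theta_i$ persists along regular steps. Once it holds, $b_i=1$ at least once in every $2m$ steps. By reflection, the first two assertions follow.

By (8), the sum of $\gamma_i^*$ over the run is at most $mK$. Put $r=\lceil\sqrt{mK}\rceil$. We show by induction on $i$ that $y_i\le1-\theta_i$ after $4mri$ steps of the run.

After $4mr(i-1)$ steps, $b_{i-1}=1$ at least once in every $2m$ steps; for $i=1$ this holds because $b_0=1$. Among the next $2mr$ steps there are thus $r$ at which $\gamma_i^*\ge y_i^+$. At one of them, $y_i\le mK/r\le r$. By (12), $y_i\le1-\theta_i$ at most $2mr$ steps later. This completes the induction. Since $4m^2r\le T$, reflection ends the proof. ∎

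The gain $\gamma_i$ vanishes when $b_{i-1}=b_{i+1}=1$. The next lemma shows that neighboring quantiles cannot be synchronized well enough to suppress it.

**Lemma 3** *Over any $T$ consecutive regular steps with $y\in Q$, and for $1\le i\le m-1$,*

$$\sum_p\gamma_i\ge5\qquad\text{and}\qquad\sum_p\gamma_i^*\ge5.$$

**Proof.** By reflection, it suffices to treat $\gamma_i$. Put $\varepsilon=K^{-1/2}$, and note that $|\omega_j|\le1$ on $Q$. Divide the steps into *stretches* of length $8m$, discarding any remainder.

Let $Z_j$ be the number of zeros of $b_j$ in a stretch. Summing (6) shows that $|Z_j-8j|\le1+8m/K$. Since $Z_0=0$, $Z_m=8m$ and the $Z_j$ are integers,

$$Z_{j+1}\ge Z_j+6,\qquad0\le j<m. \tag{13}$$

If $\theta_j>1/2$, then $2\theta_j-1\ge1/m$, and (6) gives

$$b_j=0\quad\Longrightarrow\quad y_j'\le1-2\theta_j+1/K<-\varepsilon. \tag{14}$$

In that case $b_j$ never has two consecutive zeros.

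Call a stretch *quiet* if $\gamma_i\le\varepsilon$ at each of its steps. In a quiet stretch,

$$b_{i-1}=0\ \text{ or }\ b_{i+1}=0\quad\Longrightarrow\quad y_i\ge-\varepsilon. \tag{15}$$

We examine a quiet stretch in three cases.

*First case: $\theta_{i+1}>1/2$.* If $b_{i+1}=0$ at step $p$, then (15) and (6) force $b_i=0$ at step $p$ or $p+1$. By (14), these pairs of steps are disjoint. Hence $Z_i\ge Z_{i+1}-1$, contrary to (13). No stretch is quiet.

*Second case: $\theta_i>1/2\ge\theta_{i+1}$.* As $m\ge13$, we have $\theta_{i-1}<2/3$. Read $b_{i-1}$ and $b_i$ along the stretch as binary words. Neither contains $00$. Such a word with $Z$ zeros has between $8m-1-2Z$ and $8m+1-2Z$ occurrences of $11$. By (13), $b_{i-1}$ has at least ten more occurrences of $11$ than $b_i$.

The word $b_{i-1}$ does not contain $111$, because after two ones $y_{i-1}\ge2-3\theta_{i-1}-2/K>0$. So, with at most three exceptions at the ends, each occurrence of $11$ is the middle of a block $0110$ at steps $p,\dots,p+3$, with $p-1$ also in the stretch. By (15) and (14), $b_i=1$ at steps $p-1$ and $p+2$. Since $b_i$ avoids $00$, it has an occurrence of $11$ starting at $p-1$ or at $p+1$. Different blocks start at least three steps apart, so these occurrences are distinct. This contradicts the previous count. Again no stretch is quiet.

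*Third case: $\theta_i\le1/2$.* By (13), at least six steps have $b_i=1$ and $b_{i+1}=0$. At these steps $|y_i|\le\varepsilon$. Define $z$ on the stretch and the step following it by setting $z=0$ at one such step and $z'=z+b_i-\theta_i$. Then

$$|y_i-z|\le\varepsilon+8m/K\le2\varepsilon. \tag{16}$$

Let $\ell$ be the denominator of $\theta_i$ in lowest terms. The values of $z$ are multiples of $1/\ell$, and hence lie in $[-\theta_i,1-\theta_i]$. By (7),

$$\omega_i\ge z/m-2\varepsilon. \tag{17}$$

We claim that $\sum z\ge1$ over the stretch.

- Suppose that $\theta_i<1/2$. Modulo 1, $z$ visits all the multiples of $1/\ell$ equally often. Therefore
$$\sum z=8m\Big(\frac12-\theta_i-\frac1{2\ell}\Big)+\#\{\text{steps with }z=1-\theta_i\}.$$
The first term is nonnegative. The second is at least 1, since each of the six steps above has $z=0$ and $z'=1-\theta_i$.

- Suppose that $\theta_i=1/2$. Then $z=0$ at every second step; call these steps even. At an even step, $z'=b_i-1/2$. By (17), the change in $y_i$ from one even step to the next is at least $0.4/(mK)$ if $b_i=1$, and at least $-0.6/(mK)$ if $b_i=0$. So an even step with $b_i=0$ is followed by another among the next three even steps, as long as the stretch lasts.

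  Assume that such a step occurs among the first $6m$. Then, among the last $2m$ steps, any three consecutive odd steps include one with $z=-1/2$, and there $b_{i+1}=1$ by (15). On the other hand, from one odd step to the next, $y_{i+1}$ advances modulo 1 by an amount in $[1.9/m,2.1/m]$. Among $m$ consecutive odd steps, it therefore lies in $]0,1/2[$ modulo 1 three times in a row. This forces $b_{i+1}=0$ at these three steps, a contradiction.

  Thus $z=1/2$ at $3m$ or more of the $4m$ odd steps, and $\sum z\ge m$.

By the claim and (17), $\sum\omega_i\ge1/(2m)$ over the stretch.

We can now count the stretches, in all three cases at once. Let $\psi$ be a $1$-Lipschitz function of period $1/m$ with $|\psi|\le2\varepsilon$ and $\psi(x)=x$ on $[-2\varepsilon,2\varepsilon]$. Over a quiet stretch, $\psi(y_i)=y_i-z$ increases by at least $1/(2mK)$. Over any stretch, it changes by at most $8m/K$, since $b_i-\theta_i$ is a multiple of $1/m$. If $N_1$ stretches are quiet and $N_2$ are not, we obtain

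$$N_1\le8m\sqrt K+16m^2N_2.$$

As $N_1+N_2\ge T/(9m)$, this gives $N_2\ge T/(306m^3)$. Therefore

$$\sum_p\gamma_i\ge\varepsilon N_2\ge\frac{K^{1/8}}{306\,m^3}\ge5.\qquad∎$$

**All later steps are regular.** Let $p_0$ be the step following the run of Lemma 1. Apply Lemma 3 to the last $T$ steps of the run and compare with (8). Each of the masses $s_{ik}$ and $s_{ik-1}$ must exceed 5 at one of these steps. During at most $T$ regular steps, a mass changes by a factor in $[0.99,1.01]$. Hence at step $p_0$ all these masses exceed 4, and $y\in Q$.

Put $R_0=-\infty$, $R_m=\infty$ and $y_0=y_m=\gamma_0=\gamma_m^*=0$. The interval $I_i=\,]R_{i-1},R_i]$ has mass $M_i=K+y_i-y_{i-1}$, so $|M_i-K|\le2$ on $Q$. At a regular step, (5) gives

$$M_i'=\alpha_iM_i+(\gamma_{i-1}+\gamma_i^*)/K. \tag{18}$$

For $1\le i\le m-1$ and $x\in\,]R_i,X_{(ik+1)}]$, let $d$ be the mass of $]R_i,x]$, and put $\kappa=Kd/M_{i+1}$. At a regular step with $y\in Q$,

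$$d'=\alpha_{i+1}d+\min(d,y_i^-)\Delta_i/K\ge\alpha_{i+1}d+\min(d,1)\gamma_i/K.$$

The gains are at most 2. So, if $d\le5$, comparison with (18) yields

$$\ln\kappa'-\ln\kappa\ge\frac{\gamma_i}{6K}-\frac5{K^2}.$$

By Lemma 3, the following holds over $T$ regular steps with $y\in Q$:

- if initially $\kappa\le4$, then $\ln\kappa$ increases by at least $1/(2K)$;
- if initially $\kappa>4$, then finally $\kappa\ge3$.

The same statements hold to the left of $R_i$, with $M_i$ and $\gamma_i^*$ in place of $M_{i+1}$ and $\gamma_i$.

Suppose that at step $p_0+jT$ we have $y\in Q$, and $\kappa\ge3$ for all the gaps adjacent to the $R_i$. This is true for $j=0$. During the next $T$ steps, as long as they are regular, these gaps keep a mass larger than 2, while $|y_i|<1$. Each $q_i$ thus stays in $J_{ik-1}\cup J_{ik}$, which makes the following step regular too. The two statements above then restore the hypothesis at step $p_0+(j+1)T$.

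All steps $p\ge p_0$ are therefore regular, with $y\in Q$. This proves (iii) and, by Lemma 2, the first sentence of (i).

**Convergence of the quantiles.** Let $x\in\,]R_i,X_{(ik+1)}]$. At step $p_0$, $\kappa$ has a value $\kappa_0\ge c\,(G(x)-G(R_i))$, where $c>0$ does not depend on $x$. After $\lceil2K\ln^+(3/\kappa_0)\rceil$ periods of $T$ steps, $d$ stays above 2, so that $q_i^p<x$. The left side is treated in the same way. Hence

$$|G(q_i^p)-G(R_i)|\le Ce^{-p/(2KT)},$$

with $C$ depending on the trajectory. This completes (i).

**Concentration of the mass.** Taking logarithms in (18) and summing, we find for $p>P\ge p_0$

$$\sum_{s=P}^{p-1}\ln\alpha_i^s=-\frac{1+O(1/K)}{K^2}\sum_{s=P}^{p-1}(\gamma_{i-1}+\gamma_i^*)+O(1/K), \tag{19}$$

with absolute implied constants. By Lemma 3, this tends to $-\infty$ linearly in $p$. By (i), the part of $I_i$ outside a fixed neighborhood of $\{R_1,\dots,R_{m-1}\}$ lies in $A_i^p$ for all large $p$, so its mass decays geometrically. We have also seen that each neighborhood of $R_i$ eventually has mass larger than 2. This proves (ii).

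**Aperiodicity.** Consider two samples with the same sequence of coefficients. For both, $G_p=\Psi_p\circ G$, with the same increasing homeomorphism $\Psi_p$ of $[0,1]$. By (5), they also have the same $b_i^p$.

By (2), for large $p$ the difference between their values of $y_1^p$ is multiplied at each step by at least $1+1/(n+m)$. Being bounded, it must vanish, so the two samples have the same $R_1$. There are only countably many eventually periodic sequences of coefficients, and the law of $R_1$ has no atom. The last assertion of Theorem 2 follows. ∎

### 4.3 Proofs of Theorem 3 and Corollary 1

It remains to evaluate the gains in (19).

**Lemma 4** *There is a set $E\subset\{1,\dots,m\}$ of $O(m^{3/4})$ indices, depending only on $m$, with the following property. For $i\notin E$, the mean of $\gamma_{i-1}+\gamma_i^*$ over any $m$ consecutive steps after $p_0$ is $\theta_i(1-\theta_i)+O(m^{-1/4})$. The implied constants are absolute.*

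**Proof.** Call $i$ *resonant* if $i\in\{0,1,m-1,m\}$, or if $m$ divides $a_1i+a_2(i\pm1)$ for one of the signs and for integers $a_1,a_2$, not both zero, of modulus at most $m^{1/4}$. Each congruence $(a_1+a_2)i\equiv\mp a_2\pmod m$ has at most $|a_1+a_2|$ solutions, and none if $a_1+a_2=0$. There are thus $O(m^{3/4})$ resonant indices.

Put $v_j=y_j+\theta_j\in[0,1]$. By (6), during $m$ steps $v_j$ stays within $m/K$, modulo 1, of an orbit of the rotation by $j/m$.

We use the following consequence of the Erdős–Turán–Koksma inequality ([7], Theorem 1.21; see also [9]). If the empirical measure of a finite sequence in the two-dimensional torus has vanishing Fourier coefficients at all nonzero frequencies in $[-N,N]^2$, then it gives each rectangle its area up to $O(1/N)$.

For nonresonant $i$, this applies with $N=\lfloor m^{1/4}\rfloor$ to $m$ steps of the rotation by $(i/m,(i\pm1)/m)$, from any starting point. So the frequency with which $(v_i,v_{i\pm1})$ visits a rectangle is its area up to $O(m^{-1/4})$. Now

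$$\gamma_i=\int_0^{\theta_i}\mathbf 1_{\{v_i\le u\}}\big(\mathbf 1_{\{v_{i-1}>\theta_{i-1}\}}+\mathbf 1_{\{v_{i+1}>\theta_{i+1}\}}\big)\,\mathrm du.$$

Up to $O(m^{-1/4})$, the mean of $\gamma_i$ is therefore

$$\frac{\theta_i^2}2(2-\theta_{i-1}-\theta_{i+1})=\theta_i^2(1-\theta_i).$$

Similarly, the mean of $\gamma_i^*$ is $\theta_i(1-\theta_i)^2+O(m^{-1/4})$. Since $\theta_{i-1}=\theta_i+1/m$, we may take for $E$ the set of $i$ such that $i-1$ or $i$ is resonant. ∎

**Proof of Theorem 3.** The moment condition implies $D(f,g)<\infty$. By Hölder's inequality, it also gives $F(J)\le C\,G(J)^{\eta/(1+\eta)}$ for every interval $J$. With probability tending to 1, $\min_jF(J_j)\ge n^{-3}$. Then $\ln(1/\sigma)=O(\ln n)$ and $p_0=O(K^{23/12}\ln n)$.

Put $P=\lceil K^{47/24}\rceil$. Since $K\ge n^{24/25}$, we have $p_0\le P$ with probability tending to 1, and Theorem 1 (ii) applies with $P_n=P$. As $t_P\to0$, this settles the range $p\le P$.

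Let $p>P\ge p_0$, and let $\Sigma_i$ denote the left-hand side of (19). By Lemma 4, uniformly in $p$ and $i$,

$$\Sigma_i=-t_p\theta_i(1-\theta_i)+o(1+t_p)\quad(i\notin E),\qquad\Sigma_i=O(1+t_p)\quad(i\in E). \tag{20}$$

Let $S=\bigcup_{i=1}^{m-1}(J_{ik-1}\cup J_{ik})$. We have

$$\mathbf EF(S)=\frac{2(m-1)}{n+1},\qquad\mathbf EF\Big(\bigcup_{i\in E}I_i\Big)=\frac{\#E}m,$$

and both tend to 0. By the Glivenko–Cantelli theorem, $\max_i\sup_{I_i}|F-i/m|\to0$ as well. On $I_i\setminus S$,

$$\ln\frac{B^pg}f=\ln\frac{B^Pg}f+\Sigma_i. \tag{21}$$

By (20) and Theorem 1 (ii), the integral in Theorem 3 over the complement of $S$ is $o_{\mathbf P}(1)(1+t_p)$, uniformly in $p$.

At a regular step, a point of $I_i$ lies in $A_{i-1}$ only if $b_{i-1}=1$, and in $A_{i+1}$ only if $b_i=0$. By (5), its coefficient is at least $\alpha_i$ in both cases. So on $I_i\cap S$, relation (21) holds with "$\ge$". Bounding the negative part of the logarithm in this way, and its positive part by Jensen's inequality, we get

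$$\int_Sf\Big|\ln\frac{B^pg}f\Big|\,\mathrm d\lambda\le\int f\Big|\ln\frac{B^Pg}f\Big|\,\mathrm d\lambda+O(1+t_p)F(S)+F(S)\ln\Big(1+\frac1{F(S)}\Big).$$

The contribution of $S$ is thus also $o_{\mathbf P}(1)(1+t_p)$, uniformly in $p$. ∎

**Proof of Corollary 1.** The first limit follows from Theorem 3 and $\int F(1-F)f\,\mathrm d\lambda=1/6$. Theorem 3 also shows that $B^pg/f$ tends to $e^{-tF(1-F)}$ in $F$-measure, in probability, the limit being 0 when $t=\infty$. Since

$$\int|B^pg-f|\,\mathrm d\lambda=2\int\Big(1-\frac{B^pg}f\Big)^+f\,\mathrm d\lambda,$$

bounded convergence gives the second limit. ∎
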